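# One row can take the cp-rank from minimal to almost maximal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a single bordering step can cost when a completely positive matrix is factorized. For every $N\ge 6$ we construct an open set of completely positive matrices of order $N$ with cp-rank at least $N(N-3)/2-1$, all of whose proper principal submatrices have cp-rank equal to their order. This cp-rank is within $2N$ of the largest possible one. If the order is unrestricted, the largest cp-rank of a completely positive bordering of a matrix of cp-rank $r\ge3$ is exactly $\binom{r+2}{2}-2$. Finally, deciding complete positivity remains NP-hard when factorizations (not necessarily minimal) of all principal submatrices of order $N-1$ are supplied.

**Key words.** Completely positive factorization, cp-rank, bordering, copositive optimization.

## 1 Introduction

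A *completely positive (cp) factorization* of a symmetric matrix $X$ is a representation $X=F^\top F$ in which $F$ has no negative entries. If one exists, $X$ is *completely positive*, and the least possible number of rows of $F$ is the *cp-rank* $\operatorname{cpr}X$; see [2]. In copositive optimization the rows of $F$ encode solutions of the underlying quadratic or combinatorial problem, so one needs the factor itself. A natural plan, pursued by Salce and Zanardo [14] and by Bomze [3], is to factorize a principal submatrix and then add the remaining rows and columns one at a time. The last section of [3] looks for constructions that allow larger increments of the cp-rank in such a step. This raises the question of how large the increments may have to be, and whether a good choice of the bordering row keeps them small.

Our notation follows [3]. The cones of completely positive, positive-semidefinite and symmetric nonnegative matrices are $\mathcal C$, $\mathcal P$ and $\mathcal N$. Inequalities between matrices are entrywise, $\langle A,B\rangle=\operatorname{trace}(A^\top B)$, and $t_+=\max\{t,0\}$. We write $\mathbf o$ for the zero vector, $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for the standard basis vectors, and $Y[I]$ for the principal submatrix of $Y$ on the index set $I$. A symmetric matrix $S$ is *copositive* if $\mathbf z^\top S\mathbf z\ge0$ for all $\mathbf z\ge\mathbf o$. Its *zeros* are the nonzero $\mathbf z\ge \mathbf o$ for which equality holds. Put

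$$c_N=\begin{cases}N(N-3)/2&\text{if $N$ is odd,}\\ N(N-3)/2-1&\text{if $N$ is even.}\end{cases}\tag{1}$$

Our main result, Theorem 5.1, provides for each $N\ge6$ a nonempty open set of positive-definite matrices $Y\in\mathcal C$ of order $N$ with

$$\operatorname{cpr}Y[I]=|I|\quad\text{for every proper index set } I,\qquad\text{but}\qquad \operatorname{cpr}Y\ge c_N .$$

In whatever order the rows are added, the cp-rank grows by exactly one in every step but the last. In the last step it jumps from $N-1$ to within $2N$ of the maximum over all matrices of order $N$. For $N=7$, for instance, it runs through $1,2,\dots,6$ and then is at least $14$.

Section 2 reviews earlier work, and Sections 3 to 5 prove the main result. In Section 6 we show that, for $r\ge3$ and unrestricted order, a bordering step can raise the cp-rank from $r$ to $\binom{r+2}{2}-2$ and no further. Section 7 shows that it is NP-hard to decide whether the last step is possible at all, even if a factorization of the remaining block, not necessarily minimal, is given for every choice of the bordering row.

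## 2 Background and preparations

A *bordering* of an $n\times n$ matrix $X$ is a symmetric matrix of order $N=n+1$ of the form

$$Y=\begin{bmatrix}y_0&\mathbf x^\top\\ \mathbf x&X\end{bmatrix}.\tag{2}$$

Suppose that $y_0=1$ and that a cp factor $F$ of $X$ with $r$ rows is known. The methods of [14] and [3] give sufficient conditions for $Y$ to have a cp factor of the respective shapes

$$\begin{bmatrix}\beta&\mathbf o^\top\\ \mathbf y&F\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&\mathbf x^\top\\ \mathbf o&G\end{bmatrix},\tag{3}$$

where $G$ factorizes the Schur complement $X-\mathbf x\mathbf x^\top$. The basic versions produce $r+1$ rows. The refinement in [3, Section 7] produces at most $r^2/4+r+2$.

More is known about the cp-rank of a single matrix. For order $N\le4$, every matrix in $\mathcal P\cap\mathcal N$ is completely positive with cp-rank at most $N$; see [12] and [2, Thm. 3.3]. The maximal cp-rank in rank $k\ge2$ is $\binom{k+1}{2}-1$ [1], and in order $N\ge5$ the cp-rank is at most $\binom{N+1}2-4$ [16]. The bound $\lfloor N^2/4\rfloor$ conjectured in [8] was refuted in [4], and examples with cp-rank asymptotic to $N^2/2$ were given in [5, 15]. Recently Lavi [11] showed that the value $c_N$ is attained. We use a variant of his faces of $\mathcal C$. Our contribution is that this value is compatible with the least possible cp-rank on all proper principal submatrices simultaneously.

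We collect some standard facts. Part (d) is the principle behind the lower bounds in [4, 5, 11].

**Lemma 2.1**

*(a) The rows of a cp factor of $Y$ lie in $\operatorname{im}Y$. If the factor is minimal, their outer products are linearly independent.*

*(b) The matrices in $\mathcal C$ of cp-rank at most $k$ form a closed set.*

*(c) If $F_0$ is square and nonsingular, every symmetric $X$ close to $F_0^\top F_0$ equals $F^\top F$ for some square $F$ close to $F_0$.*

*(d) Let finitely many matrices $\mathbf z\mathbf z^\top$ span a space of dimension at least $d$. For a dense set of weight vectors $\lambda$, the matrix $\sum\lambda_{\mathbf z}\mathbf z\mathbf z^\top$ is not a linear combination of fewer than $d$ of them.*

**Proof.** Part (a) follows from $\operatorname{im}F^\top=\operatorname{im}F^\top F$ and Carathéodory's argument. Part (b) follows by compactness, since $\langle F,F\rangle=\operatorname{trace}F^\top F$. For (c), write $F_0=U\sqrt{F_0^\top F_0}$ with $U$ orthogonal, and put $F=U\sqrt X$. In (d), the exceptional weights lie in finitely many proper subspaces. □

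## 3 A sufficient condition for square factors

Let $\mathcal O_n$ be the set of all matrices $F^\top F$, where $F$ is a nonsingular $n\times n$ matrix with positive entries. Its elements have cp-rank $n$, and it is open by Lemma 2.1(c). The following first-order condition lets us enter $\mathcal O_n$ from a factor that has zero entries. A related perturbation argument for positive factors occurs in [16, Thm. 4.1].

**Lemma 3.1** *Let $Z\ge O$ be an $n\times n$ matrix and let $W$ be symmetric. Suppose that $\langle T,W\rangle>0$ for every symmetric $T\ne O$ satisfying*

$$ZT\ge O,\qquad (ZT)_{ij}=0\ \text{ whenever }Z_{ij}>0.\tag{4}$$

*Then $Z^\top Z+\delta W\in\mathcal O_n$ for all sufficiently small $\delta>0$.*

**Proof.** If $Z\mathbf v=\mathbf o$ with $\mathbf v\neq\mathbf o$, both matrices $\pm\mathbf v\mathbf v^\top$ satisfy (4), contrary to the hypothesis. So $Z$ is nonsingular.

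Let $\mathcal E$ consist of all $n\times n$ matrices $E$ with $E_{ij}>0$ whenever $Z_{ij}=0$. Suppose $W$ is not in the convex cone $\{Z^\top E+E^\top Z:E\in\mathcal E\}$. Separation gives a symmetric $T\ne O$ with $\langle T,W\rangle\le0$ and $\langle ZT,E\rangle\ge0$ for all $E\in\mathcal E$. The latter property implies (4), a contradiction. Hence $W=Z^\top E+E^\top Z$ for some $E\in\mathcal E$.

For small $\delta>0$ put $F_0=Z+\delta E$ and

$$F=\sqrt{I_n-\delta^2F_0^{-\top}E^\top EF_0^{-1}}\;F_0=Z+\delta E+O(\delta^2).$$

Then $F$ is nonsingular and positive, and $F^\top F=F_0^\top F_0-\delta^2E^\top E=Z^\top Z+\delta W$. □

## 4 A face generated by alternating triples

The construction and arguments of this section are adapted from Lavi [11], whose matrices extend those of Hildebrand [9] for order five. We give up circulant symmetry, which allows us to treat even and odd orders together, and we include the proofs.

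Fix $N\ge6$ and put $\tau=1/N$. For $1\le i<j\le N$ and $d=j-i$ define

$$\theta_{ij}=\begin{cases}(2d-1)\tau&\text{if $d$ is odd,}\\(2d-2)\tau&\text{if $d$ is even,}\end{cases}\qquad S_{ij}=S_{ji}=(-1)^d\cos\theta_{ij},$$

and let $S_{ii}=1$. Since $0<\theta_{ij}<2$, all principal submatrices of $S$ of order at most two are positive-definite.

Call a triple $i<j<l$ *alternating* if $j-i$ and $l-j$ are odd. In this case $\theta_{ij}+\theta_{jl}=\theta_{il}$, and we put

$$\mathbf z_{ijl}=\sin\theta_{jl}\,\mathbf e_i+\sin\theta_{il}\,\mathbf e_j+\sin\theta_{ij}\,\mathbf e_l .\tag{5}$$

All three coefficients are positive. Every pair of indices lies in an alternating triple, except for $\{1,N\}$ when $N$ is even.

We compare $S$ with planar Gram matrices. For an integer $s$, let $\mathbf v(i,s)\in\mathbb R^2$ be the unit vector at angle $2\tau i+s(\pi-\tau)$. For $d=j-i>0$ we have $\mathbf v(i,s)^\top\mathbf v(j,s+k)=(-1)^k\cos((2d-k)\tau)$. Therefore, if $k\le d$ has the parity of $d$,

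$$\mathbf v(i,s)^\top\mathbf v(j,s+k)\ \begin{cases}=S_{ij}&\text{for }k\in\{1,2\},\\<S_{ij}&\text{for }k\in\{0,3\}.\end{cases}\tag{6}$$

In particular, for an alternating triple and any $s$, the block $S[\{i,j,l\}]$ is the Gram matrix of $\mathbf v(i,s)$, $\mathbf v(j,s+1)$, $\mathbf v(l,s+2)$. It has rank two, and the coefficients in (5) give the linear dependence among these three vectors.

**Proposition 4.1**

*(a) $S$ is copositive, and its zeros are the positive multiples of the vectors (5).*

*(b) The outer products of the vectors (5) span a space of dimension at least $c_N$.*

**Proof.** (a) Given an index set, list it increasingly and split it into maximal runs of constant parity. Assign $\mathbf v(i,s)$ to an index $i$ in the $s$th run, and let $G$ be the Gram matrix of these vectors.

Let $\mathbf x$ minimize $\mathbf x^\top S\mathbf x$ over the standard simplex, and let $I$ be its support. The minimum is at most zero, because the form vanishes at the vectors (5).

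Suppose $I$ has at most two runs. By (6), $S[I]\ge G$, with strict inequality for distinct indices in the same run. So $\mathbf x^\top S\mathbf x>0$ if some run has two elements. Otherwise $|I|\le2$, and again $\mathbf x^\top S\mathbf x>0$. Hence $I$ has at least three runs and contains an alternating triple.

Suppose $|I|\ge4$. Adjoin a fourth index of $I$ to this triple and form $G$ for the resulting set, which has three or four runs. Exactly one pair $\{k,k'\}$ in it has run numbers differing by $0$ or $3$. Omitting $k'$, respectively $k$, leaves an alternating triple. Let $\mathbf z,\mathbf z'$ be the corresponding vectors (5), scaled to have coordinate sum one. Restricted to the four indices, both lie in $\ker G$. So (6) gives

$$(\mathbf z-\mathbf z')^\top S(\mathbf z-\mathbf z')=-2z_kz'_{k'}(S_{kk'}-G_{kk'})<0.$$

Both directions $\pm(\mathbf z-\mathbf z')$ are feasible at $\mathbf x$, which contradicts minimality.

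Thus $I$ is an alternating triple. Since $S[I]\in\mathcal P$ has rank two, the minimum is zero and $\mathbf x$ is a multiple of (5).

(b) For a vector $\mathbf z$ in (5), the number $z_az_b\sin\theta_{ab}$ is positive and is the same for all three pairs $a<b$ in its support. So the dimension in question is at least the rank of the linear system

$$\xi_{ij}+\xi_{jl}+\xi_{il}=0\qquad(i<j<l\text{ alternating})$$

in $\binom N2$ unknowns. Consider a solution that vanishes on all pairs $(i,i+1)$, on $(1,4)$, and, if $N$ is even, on $(1,N)$. These are $\binom N2-c_N$ conditions, so it suffices to show that $\xi=0$.

Clearly $\xi_{i,i+2}=0$. The triples $(i,i+1,i+4)$ and $(i,i+3,i+4)$ give $\xi_{i+1,i+4}=-\xi_{i,i+4}=\xi_{i,i+3}$. Hence $\xi$ vanishes at distances three and four.

Now let $d$ be even with $6\le d\le N-1$, and suppose $\xi$ vanishes at all distances up to $d-2$. The triple $(i,i+3,i+d)$ gives $\xi_{i,i+d}=0$. Then the triples $(i,i+1,i+d)$ and $(i,i+d-1,i+d)$ show that $\xi$ vanishes at distance $d-1$. This induction covers every pair except $(1,N)$ for even $N$, where $\xi$ vanishes by assumption. □

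## 5 Square factors for all proper principal submatrices

Call $J=\{1,\dots,5\}$ the *core* and the indices $6,\dots,N$ *outer*. The core contains five alternating triples,

$$(1,2,3),\quad(2,3,4),\quad(3,4,5),\quad(1,4,5),\quad(1,2,5).\tag{7}$$

Let $Z$ be the $5\times5$ matrix whose rows are the corresponding vectors (5), restricted to $J$, and put $B=Z^\top Z$. All entries of $B$ are positive, and $\langle S[J],B\rangle=0$.

We will choose $Y$ so that its outer indices can be eliminated by steps of the second shape in (3), leaving approximately the boundary matrix $B$ on the core. An outer index that is deleted instead of eliminated leaves an additional rank-one term on the core. The next lemma shows that one such term is enough to produce a square factor.

**Lemma 5.1** *If $W$ is symmetric and $\langle S[J],W\rangle>0$, then $B+\delta W\in\mathcal O_5$ for all sufficiently small $\delta>0$.*

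**Proof.** By Lemma 3.1 it suffices to show that every symmetric $T$ satisfying (4) is a nonnegative multiple of $S[J]$.

By (4), the block of $T$ on each triple in (7) annihilates the positive coefficient vector in (5). Such a block is determined by any one of its principal $2\times2$ blocks.

Put $\mathbf v_i=\mathbf v(i,i)$ for $i\in J$, and $\mathbf v_1'=\mathbf v(1,3)$, $\mathbf v_2'=\mathbf v(2,4)$. To the triples (7) attach, in this order,

$$(\mathbf v_1,\mathbf v_2,\mathbf v_3),\quad(\mathbf v_2,\mathbf v_3,\mathbf v_4),\quad(\mathbf v_3,\mathbf v_4,\mathbf v_5),\quad(\mathbf v_1',\mathbf v_4,\mathbf v_5),\quad(\mathbf v_1',\mathbf v_2',\mathbf v_5).$$

Each of these satisfies the dependence given by (5), and consecutive ones share two vectors.

Define a symmetric $2\times2$ matrix $M$ by $T_{ij}=\mathbf v_i^\top M\mathbf v_j$ for $i,j\in\{1,2\}$. Passing along the list, we find that the block of $T$ on every triple consists of the $M$-products of the attached vectors. Comparing the first and last triples on $\{1,2\}$ gives $M=R^\top MR$, where $R$ is the rotation by $-2\tau$ that takes $\mathbf v_i$ to $\mathbf v_i'$. Since $2\tau$ is not a multiple of $\pi$, we get $M=\gamma I_2$. The triples (7) cover all pairs in $J$, so $T=\gamma S[J]$.

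Finally, (6) gives $(S\mathbf z_{123})_4=\sin\theta_{23}\,(S_{14}-\mathbf v_1^\top\mathbf v_4)>0$. Hence $ZT\ge O$ forces $\gamma\ge0$. □

**Theorem 5.1** *For every $N\ge6$ there is a nonempty open set of positive-definite matrices $Y\in\mathcal C$ of order $N$ such that*

*(a) $\operatorname{cpr}Y[I]=|I|$ for every nonempty proper subset $I$ of $\{1,\dots,N\}$;*

*(b) $\operatorname{cpr}Y\ge c_N$.*

**Proof.** *Step 1: the weights.* For an outer index $p$, let its *anchor* be the alternating triple $(2,3,p)$ if $p$ is even, and $(3,4,p)$ if $p$ is odd. Write the corresponding vector (5) as $\mathbf w_p+\zeta_p\mathbf e_p$, where $\zeta_p>0$ and $\mathbf w_p$ is supported on two of the indices $2,3,4$. We also regard $\mathbf w_p$ as a vector in $\mathbb R^5$. Since its support has size two, $\mathbf w_p^\top S[J]\mathbf w_p>0$.

For an index set $I$ put

$$W_I=\sum_{p\ge6,\ p\notin I}\mathbf w_p\mathbf w_p^\top .$$

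If $I$ is proper and contains $J$, this sum is nonempty. By Lemma 5.1 we can fix $\delta>0$ such that

$$B+\delta W_I\in\mathcal O_5\qquad\text{for all proper }I\supseteq J.\tag{8}$$

For $\varepsilon>0$ define $Y=\sum\lambda_{ijl}\,\mathbf z_{ijl}\mathbf z_{ijl}^\top$, summing over all alternating triples with the weights

$$\lambda_{ijl}=\begin{cases}1&\text{for triples inside the core,}\\ \delta&\text{for anchors,}\\ \varepsilon&\text{for the other triples with exactly one outer index,}\\ \varepsilon^2&\text{for triples with at least two outer indices.}\end{cases}$$

We let $\varepsilon\to0$ with $N$ and $\delta$ fixed, and write $a\gtrsim\varepsilon^k$ if $a$ is at least a positive constant times $\varepsilon^k$. For distinct outer indices $p,q$ and for $b\in J$,

$$\begin{aligned}
&Y_{pp}=\delta\zeta_p^2+O(\varepsilon),\qquad Y_{pb}=\delta\zeta_p(\mathbf w_p)_b+O(\varepsilon),\\
&Y_{pq}\gtrsim\varepsilon^2\ \text{ and }\ Y_{pq}=O(\varepsilon^2),\\
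&Y_{pb}\gtrsim\varepsilon\quad\text{for }b\in\{2,3,4\},\\
&Y_{pb}\gtrsim\varepsilon^2\ \text{ and }\ Y_{pb}=O(\varepsilon)\quad\text{for }b\in\{1,5\}.
\end{aligned}\tag{9}$$

The only exception is $Y_{N1}=0$ for even $N$. For the third line, use the triples $(2,3,p)$ and $(4,5,p)$ if $p$ is even, and $(1,2,p)$ and $(3,4,p)$ if $p$ is odd. The core block is

$$Y[J]=B+\delta\sum_{p\ge6}\mathbf w_p\mathbf w_p^\top+O(\varepsilon).$$

*Step 2: elimination.* Fix a nonempty proper $I$, and eliminate the outer indices of $Y[I]$ in decreasing order. Each step splits off the outer product of the pivot row, divided by the pivot, and continues with the Schur complement.

Suppose the current entries satisfy (9), and we eliminate $p$. For remaining outer indices $q,q'$, possibly equal, the changes are as follows:

- the entry $(q,q')$ changes by $O(\varepsilon^4)$;
- the entry $(q,b)$ changes by $O(\varepsilon^2)$ for $b\in\{2,3,4\}$;
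- the entry $(q,b)$ changes by $O(\varepsilon^3)$ for $b\in\{1,5\}$.

Each change is of smaller order than the corresponding lower bound in (9), so (9) persists. The exceptional entry causes no difficulty: if $N\in I$, then $N$ is eliminated first, and its pivot row is a row of $Y[I]$ itself. Thus, for small $\varepsilon$, all entries of all pivot rows are positive, apart possibly from $Y_{N1}$. Each outer index of $I$ therefore contributes one nonnegative row to a factor of $Y[I]$.

Eliminating $p$ subtracts $\delta\mathbf w_p\mathbf w_p^\top+O(\varepsilon)$, restricted to $I\cap J$, from the core block. If $I\cap J$ is empty, we are done. Otherwise we are left with the positive-semidefinite matrix

$$C_I=(B+\delta W_I)[I\cap J]+O(\varepsilon).$$

Let $\varepsilon$ be small. If $|I\cap J|\le4$, then $C_I$ has positive entries, so it has a cp factor with at most $|I\cap J|$ rows by the result for orders up to four quoted in Section 2. If $J\subseteq I$, then $C_I\in\mathcal O_5$ by (8). In all cases $\operatorname{cpr}Y[I]\le|I|$.

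*Step 3: perturbation.* Fix one $\varepsilon$ that works for all $I$. Apart from $Y\in\mathcal P\cap\mathcal N$, the factorizations in Step 2 need only finitely many strict inequalities and memberships in the open set $\mathcal O_5$. These concern quantities that depend continuously on the matrix near $Y$. So $Y$ has an open neighbourhood $\mathcal U$ such that $\operatorname{cpr}Y'[I]\le|I|$ for all $Y'\in\mathcal U\cap\mathcal C$ and all proper $I$.

By Lemma 2.1(d) and Proposition 4.1(b), a small change of the positive weights gives a matrix $Y'\in\mathcal U\cap\mathcal C$ that is not a linear combination of fewer than $c_N$ of the matrices $\mathbf z_{ijl}\mathbf z_{ijl}^\top$. Since $\langle S,Y'\rangle=0$, every nonzero row of a cp factor of $Y'$ is a zero of $S$. Proposition 4.1(a) now gives $\operatorname{cpr}Y'\ge c_N$.

By Lemma 2.1(b), this inequality holds for all completely positive matrices in some open neighbourhood $\mathcal U'\subseteq\mathcal U$ of $Y'$. The open set $\mathcal U'\cap\operatorname{int}\mathcal C$ is nonempty and consists of positive-definite matrices. Since the cp-rank is at least the rank, its elements satisfy (a) and (b). □

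The set is open and both properties are invariant under positive scaling, so it also yields integer examples. Moreover, $c_{n+1}>n^2/4+n+2$ for all $n\ge8$. In these orders, none of the constructions recalled in Section 2 can factorize such a matrix from a minimal factorization of an $n\times n$ principal block, whichever block and whichever minimal factorization is chosen.

## 6 The largest cp-rank increment

We now fix the cp-rank of $X$ in (2) and leave its order free. Since $\operatorname{rank}Y\le\operatorname{rank}X+1$ for $Y\in\mathcal P$, the bound of [1] gives $\operatorname{cpr}Y\le\binom{r+2}2-1$ when $X$ has rank $r\geq 1$. For $r\ge3$ the true maximum is one less, and it is attained even when $X$ has cp-rank $r$.

**Theorem 6.1**

*(a) If $Y\in\mathcal C$ is a bordering of a matrix $X$ of rank $r\ge2$, then $\operatorname{cpr}Y\le\binom{r+2}2-2$.*

*(b) For every $r\ge3$ there is a matrix $X$, of some order, with $\operatorname{rank}X=\operatorname{cpr}X=r$, which has a bordering $Y\in\mathcal C$ with $\operatorname{cpr}Y=\binom{r+2}2-2$.*

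Part (a) combines two known ideas: moving a matrix to the boundary without lowering its cp-rank [17, Thm. 3.4], and the complementarity relations satisfied by zeros [16, Thms. 2.1 and 5.1].

**Proof.** Put $D=\binom{r+2}2$.

(a) Let $\mathcal V$ be the $D$-dimensional space of symmetric matrices whose image lies in $\mathbb R\times\operatorname{im}X$. Put $K=\mathbb R^n_+\cap\operatorname{im}X$, $L=\mathbb R_+\times K$ and $\mathcal K=\mathcal C\cap\mathcal V$. The closed cone $\mathcal K$ contains $Y$ and is generated by the matrices $\mathbf z\mathbf z^\top$ with $\mathbf z\in L$.

We first describe a move. Let $Y\in\mathcal K$ have rank at least two. Suppose that $Q\in\mathcal V$ and $\mathbf c\in L$ satisfy $\langle Q,Y\rangle=0$, $Q\mathbf c=\mathbf o$ and $\mathbf e^\top\mathbf c=1$. For $0\le t\le1$ put

$$R_t=I_{n+1}-t\,\mathbf c\mathbf e^\top,\qquad Y_t=R_tYR_t^\top\in\mathcal V\cap Q^\perp.$$

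As $\ker R_1$ is a line, $Y_1\ne O$. But $\mathbf e^\top Y_1\mathbf e=0$, so $Y_1\notin\mathcal K$. Let $t<1$ be the largest parameter with $Y_t\in\mathcal K$. Then $Y_t$ is a boundary point of $\mathcal K\cap Q^\perp$ in the space $\mathcal V\cap Q^\perp$, and it has the same rank as $Y$. Since $R_t^{-1}=I_{n+1}+\frac t{1-t}\mathbf c\mathbf e^\top\ge O$, we also have $\operatorname{cpr}Y\le\operatorname{cpr}Y_t$.

Applying the move with $Q=O$, we may assume that $Y$ lies on the boundary of $\mathcal K$ in $\mathcal V$. Then $Y$ is orthogonal to a nonzero $Q\in\mathcal V$ whose quadratic form

$$Q(h,\mathbf u)=sh^2+2h\,\mathbf b^\top\mathbf u+q(\mathbf u)$$

is nonnegative on $L$. Every row $(h,\mathbf u)$ of a cp factor of $Y$ minimizes this form on $L$. Varying $h$, we see that the form $Q_1(h,\mathbf u)=h(sh+\mathbf b^\top\mathbf u)$ also vanishes at each row. If $Q$ and $Q_1$ are linearly independent, Lemma 2.1(a) gives $\operatorname{cpr}Y\le D-2$.

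The same bound follows if $\ker Q$ contains a nonzero vector of $L$. Indeed, we can then apply the move again. All outer products in a cp factorization of the resulting matrix lie in $\mathcal K\cap Q^\perp$, and hence in a supporting hyperplane of this cone in $\mathcal V\cap Q^\perp$. That hyperplane has dimension $D-2$.

So suppose that $Q$ and $Q_1$ are dependent. If $Q_1=0$, then $(1,\mathbf o)\in\ker Q$. Otherwise $q=0$, and $s=0$ or $\mathbf b=\mathbf o$. If $\mathbf b^\top\mathbf u=0$ for some nonzero $\mathbf u\in K$, then $(0,\mathbf u)\in\ker Q$. In the remaining case $\mathbf b\ne\mathbf o$ and $s=0$, and every row has $h=0$ or $\mathbf u=\mathbf o$. The outer products then lie in a space of dimension $\binom{r+1}2+1=D-r\le D-2$.

(b) For $h,u_0\in\mathbb R$ and $\mathbf v\in\mathbb R^{r-1}$ define

$$Q(h,u_0,\mathbf v)=u_0^2-\|\mathbf v\|^2+\tfrac34(h+v_1)^2,\qquad g(\mathbf v)=\|\mathbf v\|^2-\tfrac34(v_1)_+^2 .$$

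The function $g$ is strictly convex. For $h\ge0$,

$$Q(h,1,\mathbf v)\ge1-g(\mathbf v),\quad\text{with equality exactly when }h=(-v_1)_+.\tag{10}$$

For $g(\mathbf v)=1$ put $\mathbf z(\mathbf v)=((-v_1)_+,1,\mathbf v)\in\mathbb R^{r+1}$.

The outer products of these vectors span a space of dimension at least $D-2$. To see this, let a quadratic form $Q'$ vanish at all of them. Those with $v_1>0$ lie in the hyperplane $h=0$ and fill an open half of an ellipsoid in $\mathbb R^{r-1}$. Since $r-1\ge2$, the form $Q'$ agrees on this hyperplane with a multiple $\kappa Q$. Thus $Q'-\kappa Q=h\ell$ for a linear form $\ell$. The vectors with $v_1<0$ have $h>0$ and span the hyperplane $h+v_1=0$, so $\ell$ is a multiple of $h+v_1$. Hence $Q'$ lies in a fixed two-dimensional space.

Let $\mathbf s_1,\dots,\mathbf s_{r-1}\in\mathbb R^{r-2}$ be unit vectors forming a regular simplex centred at the origin. Write $[\mathbf v]$ for the outer product of $(1,\mathbf v)$ with itself. Using $\sum_i\mathbf s_i=\mathbf o$, one checks that

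$$\tfrac12\,[(-1,\mathbf o)]+\tfrac1{2(r-1)}\sum_i[(0,\mathbf s_i)]=\tfrac1{17}\,[(\tfrac32,\mathbf o)]+\tfrac{16}{17(r-1)}\sum_i\Big[\Big(-\tfrac58,\sqrt{\tfrac{17}{32}}\,\mathbf s_i\Big)\Big].\tag{11}$$

The points on the left satisfy $g=1$. The $r$ points on the right are affinely independent, and their $g$-values are $9/16$ and $59/64$.

Choose a finite set $V\subset\{g=1\}$ that contains the points on the left of (11), and for which the matrices $\mathbf z(\mathbf v)\mathbf z(\mathbf v)^\top$ span a space of dimension at least $D-2$. Let $\Pi$ be the convex hull of $V$ and of small cubes inside $\{g<1\}$ centred at the points on the right. By strict convexity, $g\le1$ on $\Pi$, with equality only on $V$.

The cone $K\subset\mathbb R^r$ generated by $\{1\}\times\Pi$ is pointed and polyhedral. So $K=\{\mathbf u:\Lambda\mathbf u\ge\mathbf o\}$ for some matrix $\Lambda$ of rank $r$. For positive weights $\lambda_{\mathbf v}$ put

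$$Y=(1\oplus\Lambda)\Big(\sum_{\mathbf v\in V}\lambda_{\mathbf v}\,\mathbf z(\mathbf v)\mathbf z(\mathbf v)^\top\Big)(1\oplus\Lambda)^\top .$$

This is a completely positive bordering of $X=\Lambda\big(\sum\lambda_{\mathbf v}[\mathbf v]\big)\Lambda^\top$. Choose the weights as in Lemma 2.1(d), close to those on the left of (11) and close to zero on the rest of $V$.

The right side of (11) provides a nonsingular square factor whose rows lie in $\operatorname{int}K$. By Lemma 2.1(c), $\sum\lambda_{\mathbf v}[\mathbf v]$ also has such a factor $F$. Then $F\Lambda^\top\ge O$, so $\operatorname{cpr}X=\operatorname{rank}X=r$.

The rows of any cp factor of $Y$ have the form $(h,\Lambda\mathbf u)$ with $h\ge0$ and $\mathbf u\in K$. As $\Lambda$ is injective, the values $Q(h,\mathbf u)$ over these rows sum to $\sum\lambda_{\mathbf v}Q(\mathbf z(\mathbf v))=0$. By (10), and since $Q(h,\mathbf o)=\frac34h^2$, each value is nonnegative and vanishes only if $(h,\mathbf u)$ is a multiple of some $\mathbf z(\mathbf v)$ with $\mathbf v\in V$. Our choice of weights gives $\operatorname{cpr}Y\ge D-2$, and (a) gives equality. □

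**Corollary 6.1** *Consider the increment $\operatorname{cpr}Y-\operatorname{cpr}X$ over all completely positive borderings (2).*

*(a) If $\operatorname{cpr}X=r\ge3$ is fixed and the order is free, the largest increment is $\binom{r+1}2-1$.*

*(b) If the order $n\ge5$ of $X$ is fixed, the largest increment lies between $\frac12(n+1)(n-4)$ and $\frac12n(n+1)-1$.*

**Proof.** If $\rho=\operatorname{rank}X\ge2$, Theorem 6.1(a) bounds the increment by $\binom{\rho+2}2-2-\rho=\binom{\rho+1}2-1$, and $\rho\le\min\{n,\operatorname{cpr}X\}$. If $\rho\le1$, then $\operatorname{cpr}X\le1$ and $\operatorname{cpr}Y\le2$. The lower bounds follow from Theorem 6.1(b) and from Theorem 5.1 with $N=n+1$. □

## 7 Hardness of the last step

Membership in $\mathcal C$ is NP-hard [7]. We show that factorizations of all the principal blocks do not remove this difficulty. To keep the data rational, a *rational cp decomposition* will mean a sum of terms $\lambda\mathbf v\mathbf v^\top$ with rational $\lambda\ge0$ and rational $\mathbf v\ge\mathbf o$.

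**Theorem 7.1** *The following problem is NP-hard. Given a rational $Y\in\mathcal P\cap\mathcal N$ of order $N$, together with rational cp decompositions of all its principal submatrices of order $N-1$, decide whether $Y\in\mathcal C$. This remains true if each of these submatrices is diagonally dominant after a positive diagonal scaling.*

**Proof.** It is NP-hard to decide whether a rational symmetric $m\times m$ matrix $\Gamma$ lies in the correlation polytope $\operatorname{conv}\{\mathbf a\mathbf a^\top:\mathbf a\in\{0,1\}^m\}$ [13]; see also [6]. Let $m\ge2$ and $\mathbf p=\operatorname{diag}\Gamma$. Let $R$ be the matrix of the injective map $(h,\mathbf a)\mapsto(\mathbf a,h\mathbf e-\mathbf a)$, and put

$$A=R\begin{bmatrix}1&\mathbf p^\top\\ \mathbf p&\Gamma\end{bmatrix}R^\top .$$

Then $\Gamma$ lies in the polytope if and only if $A$ is a nonnegative combination of outer products of vectors $(\mathbf a,\mathbf e-\mathbf a)$ with $\mathbf a\in\{0,1\}^m$. We may assume $A\in\mathcal P\cap\mathcal N$, since this is necessary and can be tested in polynomial time. Direct calculation gives

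$$A_{i,m+i}=0\ \ (i\le m),\qquad\operatorname{diag}A=(\mathbf p,\mathbf e-\mathbf p),\qquad A\mathbf e=m\operatorname{diag}A.\tag{12}$$

In particular, all entries of $A$ lie in $[0,1]$.

Put $N=4m$. Consider the tree on $\{1,\dots,N\}$ with the edges $\{i,2m+i\}$ for $i\le2m$ and $\{j,j+1\}$ for $2m<j<N$. Define

$$H=\sum_{\{i,j\}\text{ an edge}}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top,\qquad Y=(A\oplus O)+N^3H\in\mathcal P\cap\mathcal N.$$

If $\Gamma$ lies in the polytope, then $Y\in\mathcal C$.

Conversely, suppose $Y$ has a cp factor. In the graph of nonzero entries of $Y$, no index above $2m$ lies in a triangle. So every row of the factor that involves such an index is supported within an edge of the tree. The outer products of these rows therefore sum to $N^3H-(\operatorname{Diag}\mathbf d\oplus O)$ for some $\mathbf d\in\mathbb R^{2m}$, and the other rows factorize $A+\operatorname{Diag}\mathbf d$.

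Each row $\mathbf u$ of the first kind satisfies $(\mathbf e^\top\mathbf u)^2\le2\|\mathbf u\|^2$. Summing, and using $\mathbf e^\top H\mathbf e=2\operatorname{trace}H$, gives $\mathbf e^\top\mathbf d\le0$.

By (12), each row of the second kind uses at most one index from every pair $\{i,m+i\}$. Hence it satisfies $(\mathbf e^\top\mathbf u)^2\le m\|\mathbf u\|^2$. Summing, and using (12) again, gives $(m-1)\mathbf e^\top\mathbf d\ge0$.

So equality holds for every row, and each row of the second kind is a multiple of some $(\mathbf a,\mathbf e-\mathbf a)$ with $\mathbf a\in\{0,1\}^m$. Consequently $A+\operatorname{Diag}\mathbf d$ also satisfies the last identity in (12), which forces $\mathbf d=\mathbf o$. Thus $\Gamma$ lies in the polytope.

It remains to supply the decompositions, for which we use the constructions of [8, 10]. Let $X$ arise from $Y$ by deleting index $k$, and let $M$ arise from $X$ by negating the off-diagonal entries. Let $L$ be the Laplacian of the tree. If $v_k=0$, the Cauchy–Schwarz inequality along paths from $k$ gives $\|\mathbf v\|^2\le N^2\,\mathbf v^\top L\mathbf v$. So the contribution of $N^3H$ to $M$ has smallest eigenvalue at least $N$, while the contribution of $A$ has norm at most $2m<N$.

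Hence $M$ is positive-definite with nonpositive off-diagonal entries, and $\mathbf w=M^{-1}\mathbf e$ is positive. With $\Delta=\operatorname{Diag}\mathbf w$,

$$\Delta X\Delta=\sum_{i<j}w_iw_jX_{ij}\,(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top+\sum_iw_i\,\mathbf e_i\mathbf e_i^\top .$$

This matrix is diagonally dominant, and undoing the scaling yields a rational cp decomposition of $X$ in polynomial time. □

Two questions remain. The decompositions in Theorem 7.1 need not be minimal, and we do not know whether the problem stays NP-hard for matrices with property (a) of Theorem 5.1. We also do not know whether, for large $N$, a matrix with that property can attain the maximal cp-rank of order $N$ exactly.
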